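# Undecidability of Stability with Three States, and of $\mathcal H_\infty$ Performance with Four, for Almost Periodic Piecewise Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an almost periodic piecewise linear system (APPLS), linear modes follow one another in a fixed cyclic order, and each switch falls somewhere in a known time window. The available stability and $\mathcal H_\infty$ tests are sufficient conditions. This study asks whether an exact test exists when the number of states is as small as it is in applications. The answer is negative. Exponential stability is undecidable for APPLSs with three states, rational data, a fixed large number of modes, and equal windows of any prescribed rational width below the nominal dwell time. With four states, it is undecidable whether the $\mathcal H_\infty$ gain is below one, even for exponentially stable systems whose gain is known to be at most one. The data in that result are rational except for one scalar involving $\ln 2$. There is also a three-state APPLS that is not exponentially stable, although it decays exponentially under every almost periodic sequence of timing errors. The two-state case is left open.

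## I. INTRODUCTION

Many processes pass repeatedly through the same sequence of linear modes, with switching instants known only up to a tolerance. These processes are modeled as almost periodic piecewise linear systems (APPLSs) [1], [2]. One example is roll-to-roll (R2R) peeling of a patterned web, where position errors displace the boundaries between material sections. Martin et al. [3] derived matrix inequalities that guarantee a weighted $\mathcal H_\infty$ performance for APPLSs, and applied them to an R2R model with four states.

The conditions in [1]–[3] are sufficient. An exact test may seem within reach, since the mode order and the period are known, the windows are short, and the state is small. However, timing errors have a special structure: a late switch lengthens one mode and shortens the next by exactly the same amount. One unknown number therefore acts through two different flows. This study asks how complicated that coupling can make the worst case in a system with three or four states.

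Earlier undecidability results for worst-case switching use dozens of states. Boundedness of all products of two rational matrices is undecidable [4], already in dimension 47 [5]. Uniform stability under arbitrary continuous-time switching is undecidable with 94 states and three modes [6]. Both results concern boundedness rather than exponential decay. The recent undecidability of mortality for $2\times2$ matrices [7] concerns the existence of a zero product, which is a best-case question. In low dimension the known results are positive. For example, Bochi and Morris [8] proved that under arbitrary switching with at most three states, asymptotic stability for all periodic signals implies exponential stability.

Here it is shown that three states suffice to make exponential stability of APPLSs undecidable. Four states suffice for the $\mathcal H_\infty$ threshold problem of stable APPLSs. The proofs start from Hooper's immortality theorem [9]. Storing a Turing tape in two real numbers is due to Moore [10], and Blondel et al. [11] used Hooper's theorem for maps with state-dependent switching. Following the trajectories that preserve a nonincreasing homogeneous function is familiar from extremal norms [12]. The new step is to make a switching window read one coordinate of such a trajectory and write it back with a different coefficient, without any additional states.

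**Notation:** The Euclidean and induced norms are denoted by $\|\cdot\|$, and the $\mathcal L_2$ norm by $\|\cdot\|_2$. The standard basis of $\mathbb R^2$ is $e_1,e_2$. A *box* is a product of two compact rational intervals. A *reflection* is a rational affine involution of the plane whose fixed set is a line. Also,
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

## II. PROBLEM FORMULATION

### A. The APPLS structure

Consider $S$ modes with state $x\in\mathbb R^n$. While mode $i$ is active,
$$\dot x=A_ix+B_{w_i}w,\qquad z=C_ix. \tag{1}$$
Mode 1 is active at time zero, and the period has length $S$. In period $l=0,1,\dots$, mode $i$ gives way to its cyclic successor at time $lS+t_{l,i}$, where
$$t_{l,i}\in[i-\delta,\ i],\qquad 0<\delta<1. \tag{2}$$
The numbers $t_{l,i}$ are otherwise arbitrary. This is the model of [3] with equal, equally spaced windows, no control input, and no modeling uncertainty. Negative results for it therefore apply to the general model.

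### B. Stability and performance

A *period matrix* is the transition matrix of Eq. (1) over $[lS,(l+1)S]$. The period matrices form a compact set $\mathcal M$, and they can be chosen independently in different periods.

**Definition 1:** A set of matrices is *stable* if, for some $c>0$ and $\rho<1$, all products of $l$ of its elements have norm at most $c\rho^l$. The APPLS is *exponentially stable* if $\mathcal M$ is stable. Its $\mathcal H_\infty$ *gain* $\gamma^*$ is the supremum of $\|z\|_2/\|w\|_2$ over all admissible switching times and all nonzero $w\in\mathcal L_2$, with $x(0)=0$.

By continuity on finite horizons, neither notion changes if the windows are half-open, as they are in [3].

## III. MAIN RESULTS

### A. Systems with three states

**Theorem 1:** There is an integer $S$ with the following property. For every rational $\delta\in(0,1)$, no algorithm decides from $A_1,\dots,A_S\in\mathbb Q^{3\times3}$ whether the APPLS in Eqs. (1) and (2) is exponentially stable. This remains true for systems whose transition matrices are known to be uniformly bounded.

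**Corollary 1:** For the rational three-state systems of Theorem 1, with $B_{w_i}=C_i=I$, the following hold.

(a) It is undecidable whether $\gamma^*$ is finite. It is also undecidable whether a given level is a weighted $\mathcal H_\infty$ performance in the sense of [3, Definition 1].

(b) No total computable function of the data bounds $\gamma^*$ for all exponentially stable systems.

(c) Some system is not exponentially stable, although its unforced solutions decay exponentially whenever $l\mapsto(t_{l,1},\dots,t_{l,S})$ is almost periodic in Bohr's sense. The decay rate may depend on the sequence.

**Proof:** See Appendix.

**Remark 1:** Every sufficient stability test that always terminates must miss some exponentially stable three-state APPLS. Richer Lyapunov functions can reduce the conservatism of [1]–[3], but no terminating procedure removes it.

**Remark 2:** Part (c) shows that the theorem of [8] has no analogue for APPLSs, even if periodic signals are replaced by almost periodic ones.

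### B. Stable systems with four states

The obstacle in Corollary 1 is stability itself. The next result shows that $\mathcal H_\infty$ analysis remains undecidable when stability is given.

**Theorem 2:** There is an integer $S$ with the following property. For every rational $\delta\in(0,1)$, no algorithm decides whether $\gamma^*<1$ for four-state APPLSs with $S$ modes that are known to be exponentially stable and to satisfy $\gamma^*\le1$. All data can be taken rational, except that one mode matrix is $(a+b\ln2)I$ with $a,b\in\mathbb Q$. With five states, all data can be taken rational.

**Proof:** See Appendix.

**Remark 3:** Both theorems concern exact decisions. They do not prevent approximation of the growth rate, or of the gain of a stable system. The constant $S$ is large and is not estimated here.

## IV. COMPUTING WITH SWITCHING-TIME ERRORS

The reduction turns a Turing machine into a planar map, the map into a program, the program into a matrix product, and the product into an APPLS. The lemmas are proved in the Appendix.

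### A. Rules and programs

A Turing machine is *immortal* if it runs forever from some configuration, with arbitrary infinite tape contents allowed. Hooper [9] proved that no algorithm decides whether a given deterministic one-tape machine is immortal.

A *rule* is a pair $(Q,f)$, where $Q$ is a box and $f$ is a rational affine map whose linear part is a product of at most two reflections. Rules with disjoint boxes define a partial map of the plane.

**Lemma 1:** From a Turing machine one can compute 16 rules with disjoint boxes whose partial map has an infinite orbit if and only if the machine is immortal.

An APPLS cannot choose its next mode, so the rules must be put into a fixed order. Fix a linear reflection $\rho_0$. A *program* is a finite list of the following instructions, acting on $s\in\mathbb R^2$.

- SHIFT$(d)$ replaces $s$ by $s+d$.
- READ$(k,I,a)$ requires that $s_k$ lie in the compact interval $I$, and replaces $s$ by $s+s_ka$.
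- FLIP either leaves $s$ unchanged or replaces it by $\rho_0s$.

A *guard* is a pair READ$(1,I_1,0)$, READ$(2,I_2,0)$, which tests membership in a box. A *run* executes the list repeatedly without violating any requirement.

**Lemma 2:** From 16 rules with disjoint boxes one can compute a program with rational data whose input-output relation is the graph of their partial map. The program begins with a guard, and its length is bounded by an absolute constant.

### B. Matrix gates

The instructions are represented in two ways.

*Model I* has $n=3$ and coordinates $x_0,x_1,x_2$. On the positive orthant let
$$N(x)=\frac{x_0^3}{x_1x_2}.$$
Set $v=(1,1,1)^T$ and $p=(3,-1,-1)^T$, and define
$$\Lambda(a)=\operatorname{diag}(a_1+a_2,\ 2a_1+a_2,\ a_1+2a_2),$$
$$D_1x=x+\tfrac7{16}(x_0-x_1)(1,3,0)^T,\qquad D_2x=x+\tfrac7{16}(x_0-x_2)(1,0,3)^T.$$
The matrix $P$ exchanges $x_1$ and $x_2$, and $\rho_0s=(s_2,s_1)$.

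*Model II* has $n=4$ and $N(x)=\|x\|$. Set $v=p=e_1\otimes e_1$ and $D=\operatorname{diag}(1,\tfrac14)$, and define
$$\Lambda(a)=a_1J\otimes I+a_2I\otimes J,\quad D_1=D\otimes I,\quad D_2=I\otimes D,\quad P=\Sigma\otimes I.$$
Here $\rho_0s=(-s_1,s_2)$.

In both models $s$ is encoded as $\xi(s)=e^{\epsilon\Lambda(s)}v$, for a small rational $\epsilon>0$. The gate for SHIFT$(d)$ is $e^{\epsilon\Lambda(d)}$. The gate for READ$(k,I,a)$ is
$$G(\tau)=e^{\epsilon\tau\Lambda(e_k+a)}\,D_k\,e^{-\epsilon\tau\Lambda(e_k)},\qquad\tau\in I. \tag{3}$$
The parameter $\tau$ will be a timing error. The first flow subtracts $\tau$ from $s_k$, and $D_k$ reduces $N$ unless the difference is zero. The second flow writes $\tau$ back with new coefficients. The only timing error that avoids a loss is thus $\tau=s_k$, and it performs the instruction.

The ideal gate for FLIP is a choice between $I$ and $P$. Since windows are connected, this choice must be embedded in a connected family. Let
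$$U(\theta)=e^{\theta E_2}e^{\theta E_1},\qquad E_1=\begin{bmatrix}0&-2\\0&0\end{bmatrix},\quad E_2=\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.$$
Both generators square to zero. Multiplication gives $U(\theta)e_1=(1-\theta,\theta)^T$ and $U(1)=J$.

In Model I let $V$ have columns $v$, $(2,3,3)^T$, $(0,1,-1)^T$. In Model II let $V=I$. In both cases $p^T$ is the first row of $V^{-1}$, and $V^{-1}PV=I_2\oplus(-I_{n-2})$. The gate for FLIP is
$$W(\theta,\theta')=V\big[\Sigma U(\theta')^T\Sigma\,U(\theta)\oplus I_{n-2}\big]V^{-1},\qquad\theta,\theta'\in[0,1].$$
It satisfies
$$W(0,0)=I,\qquad W(1,1)=-P,\qquad p^TW(\theta,\theta')v=1-\theta-\theta'. \tag{4}$$

For a given program, let $\mathcal M_1$ be the set of products of its gates over one pass. Let $\mathcal M_0$ be the corresponding set with ideal FLIP gates.

### C. From gates to modes

A set $\mathcal M'$ is a *$\beta$-extension* of $\mathcal M_0$ if it contains every element of $\mathcal M_0$ up to sign, and every $M\in\mathcal M'$ has the form
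$$M=\omega M^*+(1-\omega)Z,\qquad M^*\in\pm\mathcal M_0,\quad\|Z\|\le\beta,\quad0\le\omega\le1. \tag{5}$$
This relation is transitive.

A *word* is a product of factors $e^{\tau Y}e^{\tau X}$. Each factor has its own parameter $\tau$ in a compact rational interval, which may be a single point.

**Lemma 3:** In either model, one can effectively pad the program of Lemma 2, without changing its relation, and choose $\epsilon$ so that the following hold.

(i) All products from $\mathcal M_0$ are bounded by an absolute constant $C_0\ge1$. In Model II, $C_0=1$.

(ii) $\mathcal M_0$ is stable if and only if there is no infinite run. Moreover, the products that follow a given periodic sequence of FLIP choices decay exponentially, unless some infinite run makes those choices.

(iii) $\mathcal M_1$ is a $1/(2C_0)$-extension of $\mathcal M_0$.

(iv) $\mathcal M_1$ is the set of values of a word whose length is an absolute constant. Its generators are rational, except for one rational multiple of $(\ln2)I$ in Model II.

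**Lemma 4:** Given a word of length $\nu$ and rational numbers $\delta\in(0,1)$ and $\beta>0$, one can compute an APPLS with $4\nu$ modes whose set of period matrices is a $\beta$-extension of the set of values of the word. Each mode matrix is a rational combination of one generator and $I$.

**Lemma 5:** Suppose that products from $\mathcal M_0$ are bounded by $C_0\ge1$, and that $\mathcal M'$ is a $1/(2C_0)$-extension of $\mathcal M_0$. Then elements of $\mathcal M'$ with weights $\omega_j$ in Eq. (5) satisfy
$$\|M_l\cdots M_1\|\le C_0\prod_{j=1}^l\frac{1+\omega_j}{2}. \tag{6}$$
Moreover, $\mathcal M'$ is stable if and only if $\mathcal M_0$ is stable.

## V. CONCLUSION

Because adjacent modes share each timing error, the worst-case trajectories of a three-state APPLS can simulate a Turing machine. Exponential stability is therefore undecidable with three states, and the $\mathcal H_\infty$ threshold problem for stable systems is undecidable with four. Both statements hold for a fixed number of modes and arbitrarily narrow windows. They concern general mode matrices, and do not rule out exact tests for a particular model such as R2R peeling.

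With one state, stability reduces to maximizing a linear function of the switching times. Two states is thus the only dimension in which decidability of stability is unsettled. The least number of modes needed, and the threshold problem for stable three-state systems, are also left open.

## APPENDIX

**Proof of Lemma 1:** Store the half-tapes ahead of and behind the head as two stacks, and record the direction of the last move in the state. A step from state $q$ and scanned symbol $a$ then has the following form. It possibly exchanges the stacks, pushes a symbol $a'$ on the second stack, pops the new scanned symbol from the first, and enters state $q'$.

Number the states $0,\dots,n_q-1$ and the symbols $0,\dots,g-1$. Put $b=2g$, $E=bn_q$ and $B=3E$. For $j=bq+a$ with $0\le a<b$, let
$$d_j=\begin{cases}bq'+a'&\text{for a step without exchange},\\E+bq'+a'&\text{for a step with exchange},\\2E&\text{if the machine halts or }a\ge g.\end{cases}$$
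The integer $T=\sum_{j<E}d_jB^j$ stores the transition table. Put $Y=T+B$.

Write points as $s=y+(2bY\ell,0)$, with label $\ell\in\{0,\dots,7\}$ and $y\in[0,Y]^2$. Let $c_k=\lfloor y_k\rfloor$. In Table I, the test $c_k\ge\alpha$ is implemented as $y_k\ge\alpha$, and $c_k<\alpha$ as $y_k\le\alpha-\frac12$. The boxes are then compact and disjoint. Every image has $0\le y_1\le bY$, so it cannot enter a box with an unintended label. The linear parts are $I$, the coordinate exchange, and $\operatorname{diag}(b,1/b)$, which is a product of two reflections.

**TABLE I. THE SIXTEEN RULES**

| Label | Test | Action on $y$ | Next label |
|---|---|---|---|
| 0 | $c_1<E,\ c_2<1$ | add $(0,T)$ | 1 |
| 1 | $c_1\ge1$ | add $(-1,0)$ | 2 |
| 1 | $c_1<1$ | none | 5 |
| 2 | $c_2\ge B$ | add $(B,-B)$ | 2 |
| 2 | $c_2<B$ | none | 3 |
| 3 | $c_2\ge1$ | add $(0,-1)$ | 3 |
| 3 | $c_2<1$ | none | 4 |
| 4 | $c_1\ge B$ | add $(-B,1)$ | 4 |
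| 4 | $c_1<B$ | none | 1 |
| 5 | $c_2\ge B$ | add $(0,-B)$ | 5 |
| 5 | $c_2<E$ | none | 7 |
| 5 | $E\le c_2<2E$ | $y\mapsto(y_2-E,\ y_1)$ | 6 |
| 6 | $c_1\ge1$ | add $(-1,1)$ | 6 |
| 6 | $c_1<1$ | none | 7 |
| 7 | $c_2\ge b$ | add $(1,-b)$ | 7 |
| 7 | $c_2<b$ | $y\mapsto(by_1,\ y_2/b)$ | 0 |

The base-$b$ digits of the fractional parts of $y_1$ and $y_2$ are the two stacks. Start at label 0 with $c=(j,0)$. A pass through labels $1,2,3,4,1$ that starts with $1\le c_1<B$ sends $(c_1,c_2)$ to $(c_1-1,\lfloor c_2/B\rfloor)$. The orbit therefore reaches label 5 with $c=(0,\lfloor T/B^j\rfloor)$, and the loop there leaves $c=(0,d_j)$.

If $d_j=2E$, no rule applies. Otherwise the remaining rules at labels 5 and 6 exchange the stacks when required and leave $c=(0,bq'+a')$. The loop at label 7 produces $c=(q',a')$. The last rule pushes $a'$ and pops the next symbol. One return to label 0 thus simulates one machine step.

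If all digits are below $g$, the fractional parts are at most $(g-1)/(2g-1)<\frac12$. The implemented tests then agree with the stated ones, so an immortal configuration gives an infinite orbit.

Conversely, consider any infinite orbit. Each self-loop decreases a nonnegative coordinate by at least one, and so terminates. After one return from label 4 to label 1, $c_1<B$, and each further return decreases $c_1$. Hence the orbit reaches label 0. From there it simulates the machine without halting and without scanning a digit $\ge g$. Replacing these unscanned digits by 0 gives an immortal configuration. □

**Proof of Lemma 2:** Begin with a guard $K=[-R,R]^2$ containing all boxes $Q_j$ and their images $f_j(Q_j)$. At every later position, the reachable values lie in a computable box. A READ with a sufficiently wide interval is therefore the unconditional map $I+ae_k^T$. By Gaussian elimination, every invertible rational affine map takes at most three such READs and one SHIFT.

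Call an affine map $g$ *optional* if, on any given box, a program of bounded length has exactly the outcomes $s$ and $g(s)$. Every reflection is affinely conjugate to $\rho_0$, and is therefore optional.

Let $K_0$ be the current box, and let $K_1$ be a box containing $K_0\cup g(K_0)$. Suppose that $g=g_2g_1$, where $g_1,g_2$ are optional and both $g_1(K_0)$ and $g_2(K_0)$ miss $K_1$. Optional $g_1$, optional $g_2$ and the guard $K_1$ then have exactly the outcomes $s$ and $g(s)$.

This observation is applied three times, always with a sufficiently large rational $u$. For a vector $d$ and a covector $\ell$ with $\ell d=1$, let $\sigma_u(s)=s+2(u-\ell s)d$, which is a reflection.

1. Translation by $d\ne0$ equals $\sigma_{u+1/2}\sigma_u$.
2. If $g$ has linear part $I-2d\ell$, take $g_1=\sigma_u$. Then $g_2=g\sigma_u$ is a translation.
3. If the linear part of $g$ is a product $L_2L_1$ of reflections, take $g_1(s)=L_1s+ue_1$ and $g_2=gg_1^{-1}$. Both maps fall under case 2.

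In each case $g_1(K_0)$ and $g_2(K_0)$ leave every bounded set as $u\to\infty$. All maps permitted in rules are therefore optional.

Next let $(Q,g)$ be a rule with $Q=\{\alpha\le s\le\alpha'\}$, where inequalities are componentwise. Let $K'=[-R',R']^2$ contain $Q$, $g(Q)$ and the current values. For $h=(H,H)$ with $H$ large, perform these steps:

1. Optionally add $h$, and require $s\le\alpha'+h$.
2. Optionally subtract $2h$, and require $\alpha-h\le s\le(R',R')$.
3. Optionally apply $s\mapsto g(s+h)$, and require $s\in K'$.

From an input $s$, the survivors of the second step are $s$ itself and, exactly when $s\in Q$, the point $s-h$. The survivors of the third step are $s$ and, exactly when $s\in Q$, the point $g(s)$.

Apply this construction in turn to the 16 rules $(Q_j,\ f_j+(3R,0))$, with $R'=4R$. Once one rule has acted, $s_1\ge2R$, so no other can act. Finish with SHIFT$((-3R,0))$ and the guard $K$, which rejects the values on which no rule acted. □

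**Proof of Lemma 3:**

*Step 1: Properties of the models.* The function $N$ is positively homogeneous of degree one, and is invariant under $P$ and all $e^{\Lambda(a)}$. Also,
$$N(D_kx)\le N(x),\quad\text{with equality if and only if }D_kx=x. \tag{7}$$
In Model II this is immediate. In Model I it holds whenever $x$ and $D_kx$ are positive. Indeed, for $k=1$ the derivative of $\ln N$ in the direction $(1,3,0)^T$ is $3/x_0-3/x_1$. Along the segment from $x$ to $D_1x$, the difference $x_0-x_1$ keeps its sign and shrinks by a factor of 8. Hence $N$ strictly decreases unless $x_0=x_1$. The case $k=2$ is symmetric.

Furthermore, $P\xi(s)=\xi(\rho_0s)$. If $\epsilon|s_k|<\pi$, then $D_k\xi(s)=\xi(s)$ exactly when $s_k=0$. For small $\epsilon$ and reachable $s$, the gate in Eq. (3) therefore preserves $N$ at $\xi(s)$ exactly when $\tau=s_k$. Its output is then $\xi(s+s_ka)$.

The matrices $D_k$ and $P$ fix $v$ and $p^T$, and $\det(2D_k)=1$. With $\Pi=vp^T$,
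$$(D_2D_1)^m\to\Pi\quad\text{as }m\to\infty. \tag{8}$$
This is clear in Model II. In Model I put $y_k=x_k-x_0$. Then $D_1$ maps $(y_1,y_2)$ to $(y_1/8,\ y_2+7y_1/16)$, and $D_2$ acts symmetrically. Neither increases $|y_1|+|y_2|$, and $D_2D_1$ multiplies it by at most $9/16$. This gives Eq. (8).

In Model I let $\mathcal C=\{x:|y_1|+|y_2|\le p^Tx/4\}$. This cone has nonempty interior and is invariant under $D_1,D_2,P$. Since $x_0=p^Tx+y_1+y_2$, every coordinate of a point of $\mathcal C$ is at least $p^Tx/2$. In Model II let $\mathcal C=\mathbb R^4$. In both cases $N$ is comparable to the norm on $\mathcal C$. There is also a constant $\eta_0>0$ such that every matrix within $\eta_0$ of $\Pi$ maps $\mathcal C$ into itself.

*Step 2: Padding.* After the initial guard, insert the cancelling pair READ$(1,I,e_2)$, READ$(1,I,-e_2)$, where $I$ contains the reachable values in its interior. Insert $m$ redundant guards at the start and after every FLIP. Add redundant READs until their total number is a multiple of four, say $4r$.

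Let $M(\tau,\theta)$ be the product of the gates, where $\theta$ collects all FLIP parameters $(\theta_j,\theta_j')$. Put
$$f(\theta)=\prod_j(1-\theta_j-\theta_j'),\qquad\Delta(\tau,\theta)=M(\tau,\theta)-f(\theta)\Pi.$$
At $\epsilon=0$, $\Delta$ is a polynomial in $\theta$ of bounded degree. By Eqs. (4) and (8), its coefficients tend to zero as $m\to\infty$. For any constant $\eta\in(0,\eta_0]$, one can thus choose $m$, and then $\epsilon$, so that
$$\|\Delta\|\le\eta,\qquad\|\Delta(\tau,\theta)-\Delta(\tau,\tilde\theta)\|\le\eta\|\theta-\tilde\theta\|_\infty. \tag{9}$$
In Model I, also take $\epsilon$ so small that every partial ideal product maps $\mathcal C\setminus\{0\}$ into the positive orthant. This includes products that end inside a READ gate.

Only finitely many sequences of instruction types occur, so $m$ is an absolute constant. The conditions on $\epsilon$ require only that a bounded number of exponents, and the scaled reachable values, lie below constant thresholds. Hence $\epsilon$ is computable.

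*Step 3: Claims (i) and (ii).* By Eq. (9), ideal matrices lie within $\eta_0$ of $\Pi$, so they preserve $\mathcal C$. By Eq. (7), they do not increase $N$ there. Their products are therefore bounded by a constant $C_0$ that depends only on $\mathcal C$ and $N$. In Model II, $C_0=1$.

An infinite run gives an ideal trajectory $\xi(s^0),\xi(s^1),\dots$ on which $N=1$. In that case $\mathcal M_0$ is not stable.

Conversely, suppose that $\mathcal M_0$ is not stable. For each $l$, consider the maximum of $N(M_l\cdots M_1x)$ over ideal products and over $x\in\mathcal C$ with $N(x)=1$. It must equal one, since a smaller value would give exponential decay. By compactness, some infinite trajectory preserves $N$ at every gate.

Its initial point is a multiple of some $\xi(s)$. In Model I this is true of every positive vector. In Model II, equality at the two READs of the initial guard forces $x=\pm e^{\epsilon\tau J}e_1\otimes e^{\epsilon\tau'J}e_1$. By Step 1, the trajectory encodes an infinite run. The same argument, applied to blocks of passes, covers periodically prescribed FLIP choices.

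*Step 4: Claim (iii).* Round $(\theta_j,\theta_j')$ to $(0,0)$ if its sum is at most one, and to $(1,1)$ otherwise. Call the result $\theta^*$. Then $M(\tau,\theta^*)\in\pm\mathcal M_0$, and
$$f(\theta)=|f(\theta)|f(\theta^*),\qquad\|\theta-\theta^*\|_\infty\le1-|f(\theta)|.$$
Equation (9) gives
$$\big\|M(\tau,\theta)-|f(\theta)|M(\tau,\theta^*)\big\|\le2\eta\,(1-|f(\theta)|).$$
The constant $C_0$ does not depend on $\eta$, so one may take $\eta\le1/(4C_0)$. This proves (iii), with $\omega=|f(\theta)|$.

*Step 5: Claim (iv).* A SHIFT gate is one factor of a word, and a FLIP gate is two. For a READ gate,
$$2G(\tau)=(2D_k)\,e^{\epsilon\tau D_k^{-1}\Lambda(e_k+a)D_k}\,e^{-\epsilon\tau\Lambda(e_k)}.$$
A rational matrix of determinant one is a product of a bounded number of elementary matrices, each the exponential of a rational nilpotent matrix. This applies to $2D_k$. Thus $2^{4r}\mathcal M_1$ is the set of values of a rational word.

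In Model II, remove the scalar with the factor $e^{-4r(\ln2)I}$.

In Model I, let $G$ be the gate of the inserted READ$(1,I,e_2)$. Its generators are built from $\Lambda(e_1+e_2)=\operatorname{diag}(2,3,3)$ and $\Lambda(e_1)=\operatorname{diag}(1,2,1)$. With $\tau_0=3r(\ln2)/\epsilon$, multiplication gives
$$\operatorname{diag}(2^{-2r},2^r,2^r)\ G(\tau-\tau_0)\ \operatorname{diag}(2^r,2^{-2r},2^r)=2^{-4r}G(\tau).$$
Both diagonal matrices are rational with determinant one. Shrink the interval $I$ of this READ slightly, so that $I-\tau_0$ has rational endpoints and $I$ still contains all reachable values. This preserves the relation of the program and all earlier estimates. Using the left side in place of $G$ then removes the scalar with rational data.

Finally, add trivial factors to make the length of the word a constant. □

**Proof of Lemma 4:** Write the interval of a factor $e^{\tau Y}e^{\tau X}$ as $[\alpha,\alpha+\kappa\delta]$, with $\kappa\ge0$. Assign to this factor four consecutive modes
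$$\frac{(\alpha-\kappa)X-\mu I}{1-\delta},\qquad\kappa X,\qquad-\kappa Y,\qquad\frac{(\alpha+\kappa)Y+\mu I}{1+\delta}, \tag{10}$$
where $\mu>0$ is common to all factors. Call the switching times *pinned* if, measured from the start of each block, they are
$$1-\delta,\qquad2-\delta+\vartheta,\qquad3-\delta,\qquad4,$$
with $\vartheta\in[0,\delta]$. The dwell times are then $1-\delta$, $1+\vartheta$, $1-\vartheta$ and $1+\delta$. The block has transition matrix
$$e^{(\alpha+\kappa\vartheta)Y}e^{(\alpha+\kappa\vartheta)X}.$$
Pinned times therefore give exactly the values of the word.

For arbitrary admissible times $t$, let $t^*$ be the pinned times with the same second switch in each block. Put $d=\|t-t^*\|_1$. The period matrix is $e^{-\phi}\tilde M(t)$, where $\tilde M$ is the period matrix for $\mu=0$ and $\phi$ is affine in $t$, with $\phi(t^*)=0$.

Within a block, the first and third switches can only be later than their pinned times, and the fourth can only be earlier. Each deviation lengthens a mode containing $-\mu I$, or shortens one containing $+\mu I$, or both. Hence $\phi\ge\mu d/2$.

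Let $L$ be a computable $\ell^1$-Lipschitz constant of $\tilde M$, which does not depend on $\mu$. For $d>0$,
$$e^{-\phi}\tilde M(t)=e^{-\phi}\tilde M(t^*)+(1-e^{-\phi})Z,\qquad\|Z\|\le\frac{Ld}{e^\phi-1}\le\frac{2L}{\mu}.$$
Any rational $\mu\ge2L/\beta$ proves the lemma. □

**Proof of Lemma 5:** Expand a product using Eq. (5). A term with $k$ factors of type $Z$ contains $k+1$ possibly empty stretches from $\pm\mathcal M_0$. Its norm is at most $C_0^{k+1}(2C_0)^{-k}=C_02^{-k}$. Summing with the convex weights gives Eq. (6).

Suppose that $\mathcal M_0$ is stable with constants $c,\rho$. One of the stretches has length at least $(l-k)/(k+1)$, so the term has norm at most $2^{-k}c\rho^{(l-k)/(k+1)}$. This tends to zero as $l\to\infty$, uniformly in $k$. Submultiplicativity then shows that $\mathcal M'$ is stable. The converse holds because $\mathcal M'$ contains $\mathcal M_0$ up to signs. □

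**Proof of Theorem 1:** Given a Turing machine, apply Lemmas 1–4 in Model I, with $\beta=1/(2C_0)$. The result is a rational three-state APPLS whose number of modes depends on neither the machine nor $\delta$. Its set $\mathcal M$ is a $\beta$-extension of $\mathcal M_0$. By Lemma 5, its transition matrices are bounded by $C_0\exp(2S\max_i\|A_i\|)$, and it is exponentially stable exactly when $\mathcal M_0$ is stable. By Lemmas 1–3, this happens exactly when the machine is not immortal. Hooper's theorem completes the proof. □

**Proof of Corollary 1:** Consider the systems just constructed. An orbit of the rules with $l$ steps gives an unforced solution $\bar x$ on $[0,lS]$ with $c^{-1}\le\|\bar x\|\le c$, where $c$ is computable and independent of $l$. The input $w=\bar x$ on that interval produces $x(t)=t\bar x(t)$. Hence
$$\gamma^*\ge\frac{lS}{\sqrt3\,c^2}. \tag{11}$$

(a) Exponential stability gives finite gain, while Eq. (11) gives infinite gain for an immortal machine. This proves the first claim.

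The weighted performance of [3] requires exponential stability together with $\int_0^\infty e^{-\lambda t}\|z\|^2dt\le b\gamma^2\|w\|_2^2$. If the rational number $c'$ bounds all transition matrices, then $\|x(t)\|^2\le c'^2t\|w\|_2^2$. The inequality thus always holds with $\lambda=b=1$ and $\gamma=c'$. This performance is achieved exactly when the system is exponentially stable.

(b) By Eq. (11), a computable bound on the gain would give a computable number $l$ such that an orbit with $l$ steps exists only for an immortal machine. Existence of such an orbit is a finite disjunction of rational linear feasibility problems. Immortality would then be decidable.

(c) If the rules have no infinite orbit, compactness bounds the orbit lengths, and a finite search confirms this. A periodic orbit can also be confirmed by a finite search. Since immortality is undecidable, some rule set from Lemma 1 has an infinite orbit and no periodic orbit. Its APPLS is not exponentially stable.

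Fix an almost periodic sequence of switching times for this APPLS. The weight in Eq. (5) is $\omega=e^{-\phi}|f(\theta)|$, which is continuous in those times. The sequence $\omega_l$ is therefore almost periodic. If it is not identically one, it is bounded away from one on a set with bounded gaps, and Eq. (6) gives exponential decay.

If $\omega_l\equiv1$, all period matrices are ideal up to sign. The FLIP choices form an almost periodic sequence with finitely many values, so they have some period $k$. If the products did not decay exponentially, Lemma 3(ii) would give an infinite run with these choices. With the choices fixed, $k$ passes act as one affine map on a compact convex domain. The averages of an infinite orbit of that map accumulate at a fixed point in the domain. This yields a periodic orbit of the rules, a contradiction. □

**Proof of Theorem 2:** Apply Lemmas 1–4 in Model II, with $\beta=\frac12$, and begin the word with a trivial factor $X=Y=0$. Write the irrational factor with $X=-4r(\ln2)I$, $Y=0$, $\alpha=1$ and $\kappa=0$. By Eq. (10), only one mode then involves $\ln2$, and it is a multiple of $I$. Every $M\in\mathcal M$ satisfies $\|M\|\le1$, and $\mathcal M$ is stable exactly when the machine is not immortal.

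The first mode is a multiple of $I$, and the second and third are zero. Between those two zero modes, insert one new mode
$$\dot x=-x+w,\qquad z=x.$$
Put $B_{w_i}=C_i=0$ in all other modes. Because the first mode is scalar, the possible transition matrices from the end of the new mode to its next start are exactly the elements of $\mathcal M$. When $w=0$, the norm therefore shrinks by at least the factor $e^{-(1-\delta)}$ between successive starts. The enlarged APPLS is always exponentially stable.

Let $\tilde w=w-x$ during the new mode and $\tilde w=0$ elsewhere. During that mode, $\dot x=\tilde w$ and
$$\frac{d}{dt}\|x\|^2+\|z\|^2+\|\tilde w\|^2=\|w\|^2.$$
The norm does not increase from one visit to the next. Integration from $x(0)=0$ gives
$$\|z\|_2^2+\|\tilde w\|_2^2\le\|w\|_2^2, \tag{12}$$
so $\gamma^*\le1$.

Suppose that the machine is not immortal. With $\tilde w$ regarded as the input, the new mode has zero drift, and the period matrices form the stable set $\mathcal M$. Hence $\|z\|_2\le c\|\tilde w\|_2$ for some $c$, uniformly over the switching times. Equation (12) gives $\gamma^*\le(1+c^{-2})^{-1/2}<1$.

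Suppose instead that there is an infinite run $s^0,s^1,\dots$. During the first visit to the new mode, steer $x$ from zero to $\xi(s^0)$. Then choose switching times that follow the run, apply $w=x$ during the next $l$ visits, and set $w=0$ otherwise. During those visits $\|w\|=\|z\|=1$. The initial steering has fixed energy, so letting $l\to\infty$ gives $\gamma^*=1$. Thus $\gamma^*<1$ exactly when the machine is not immortal.

For rational data with five states, extend every factor of the word by a trivial fifth coordinate. Replace the irrational factor by
$$\operatorname{diag}(2^{-4r}I_4,\ 2^{16r})\ \operatorname{diag}(I_4,\ e^{-16r}),$$
which is a rational word of bounded length. The values of the new word are $M\oplus(2/e)^{16r}$ with $M\in\mathcal M_1$. They have norm at most one, and they form a stable set exactly when $\mathcal M_1$ does. Lemmas 4 and 5 and the argument above then apply unchanged. □
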